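\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\xh{\hat{x}}
\def\xt{\tilde{x}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}

\begin{document}

\title{A Short Proof of Convergence and Resilience for the
Spreading Block of Aggregate Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Devices in a distributed system often need to learn a value, such as a
distance, that spreads outward from a few sources. Mo, Dasgupta and Beal
showed that, on a connected graph with a source, the general spreading
block of aggregate computing finds this value in bounded time from any
nonnegative initial state, provided its edge function is progressive and
monotonic. They also gave ultimate bounds under persistent perturbations
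smaller than the least edge weight, provided the function is in addition
Lipschitz and monotonic in the weight, and the dead zone is large enough.
This paper gives a short, self-contained proof of both theorems under the
same assumptions, with slightly smaller time bounds. Both follow from two
facts: the smallest underestimate rises at a fixed rate, and a node whose
input stays in an interval no wider than the dead zone is soon trapped
in that interval.
\end{abstract}

\section{Introduction}

Open networks of devices must keep working while their members, links
and tasks change. A distributed algorithm in such a network cannot count
on a favorable initial state or on exact measurements. \emph{Aggregate
computing} meets this need by building applications from a few resilient
blocks \cite{BPV}. One of them, the $G$-block, carries information
outward from a set of sources.

The best known $G$-block is the Adaptive Bellman-Ford (ABF) algorithm for
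distance estimation, whose stability and robustness are analyzed in
\cite{ABF}. It corrects underestimates slowly when some edges are short.
The general block of Viroli \emph{et al.} \cite{Viroli} counters this
\emph{rising value problem} by letting a node raise its own estimate when
it disagrees with the value computed from its neighbors. That work proves
self-stabilization under a Noetherian assumption, without a time bound.

Mo, Dasgupta and Beal \cite{MDB}, following special cases in
\cite{CDC18,CDC19}, added a threshold and a dead zone to the block and
removed the Noetherian assumption. For a progressive, monotonic edge
function on a connected graph with a source, they proved that there is a
unique stationary point (their Theorem~1) and that it is reached within
an explicit time (Theorem~2, the main convergence result). With further
Lipschitz and monotonicity conditions and a large enough dead zone, they
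obtained ultimate bounds under small perturbations (Theorem~3). We know
of no other proof of the last two theorems. The later papers
\cite{MBD,MQD} treat asynchronous ABF and continuous-time variants,
which have no raising step.

Raising makes the update non-monotonic, since an estimate just below the
threshold may climb while one at the threshold drops. The classical
argument that encloses Bellman-Ford iterates between two monotone
sequences \cite{BT} therefore does not apply directly. Instead,
\cite{MDB} records which node supplied each estimate in each round, and
uses this history to divide the network into time-varying sets of rooted
and unrooted nodes. The two sets are analyzed separately, and then
again under perturbations. The development takes ten lemmas up to the
convergence theorem and four more for the ultimate bounds.

We prove all three theorems with two short lemmas and no record of
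history. The first lemma concerns one node, and traps its estimate in an
interval. A single point as the interval gives convergence, and a wider
interval gives the ultimate bound. The second says that every
underestimate comes from a smaller underestimate in the previous round.
It replaces the rooted and unrooted sets, with or without perturbations.

The ingredients have precedents. The plan of removing underestimates and
then working outward from the sources is that of \cite{MDB}, and our
Lemma~\ref{ltrap} extracts the mechanism shared by its Lemmas~7, 8
and~14. We also keep its shrunken graph and the argument of its
Lemma~13. For ABF, the smallest underestimate governs the time bound in
\cite[Theorem~3.6]{MBD}, which extends \cite{ABF}, and a similar quantity
appears in the analysis of self-stabilizing spanning trees \cite{Dolev}.
The existence argument is that of Knaster and Tarski \cite{Tarski}. Our
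contribution is to observe that the smallest underestimate still rises
in the presence of raising, nonlinear edge functions and changing
weights, so that the rest of the analysis reduces to one node at a time.
No result from these works is assumed in the proofs.

Section~\ref{salg} states the algorithm and Section~\ref{sstat} finds its
stationary point. Section~\ref{sconv} proves convergence, and
Section~\ref{srob} treats perturbations. Section~\ref{sdesign} discusses
the parameters, and Section~\ref{sconc} closes the paper.

\section{Algorithm}\label{salg}

\subsection{The general spreading block}

Let $\cG=(V,E)$ be a finite undirected graph, and let $\cN(i)$ be the set
of neighbors of node $i$. Each node has a \emph{maximum value}
$s_i\in[0,\infty]$ and an estimate $\xh_i(t)$, with arbitrary initial
value $\xh_i(t_0)\ge0$. At each time $t\ge t_0$ it computes the
\emph{input}
\begin{equation}\label{input}
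\xt_i(t+1)=\min\Big\{s_i,\ \min_{k\in\cN(i)}
f\big(\xh_k(t),e_{ik}(t)\big)\Big\}.
\end{equation}
Here $e_{ik}(t)$ is the weight of an edge at time $t$. In the absence of
perturbations it equals a nominal weight $e_{ik}$. The new estimate is
\begin{equation}\label{update}
\xh_i(t+1)=\begin{cases}
\xt_i(t+1) & \text{if } \xh_i(t)\ge M \text{ or}\\
           & |\xt_i(t+1)-\xh_i(t)|\le D,\\
g(\xh_i(t)) & \text{otherwise},
\end{cases}
\end{equation}
where $a+\delta\le g(a)<\infty$. The parameters are the \emph{modulation
threshold} $M\in[0,\infty)$, the \emph{dead zone} $D\in[0,\infty]$ and
the step $\delta>0$. We say that $i$ \emph{copies} at time $t$ in the
first case of (\ref{update}), and \emph{raises} in the second.

\subsection{Definitions and assumptions}

The following conditions, taken from \cite{MDB}, are in force throughout.

\begin{assumption}\label{amain}
The graph is connected, $0<e_{ik}=e_{ki}<\infty$, and at least one $s_i$
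is finite. There is a $\sigma>0$ such that, for every weight $b$ under
consideration, $f(\cdot,b)$ is finite and nondecreasing on $[0,\infty)$
and is progressive:
\begin{equation}\label{prog}
f(a,b)\ge a+\sigma .
\end{equation}
\end{assumption}

We set $f(\infty,b)=\infty$, $\min\emptyset=\infty$ and
$\rho=\min\{\sigma,\delta\}$. Inequalities between vectors hold in each
coordinate.

\section{Characterizing the Stationary Point}\label{sstat}

A raise always changes an estimate, and a node whose input equals its
estimate copies. So $x$ is stationary for the unperturbed algorithm
exactly when $x=\Phi(x)$, where
\begin{equation}\label{Phi}
\Phi_i(x)=\min\Big\{s_i,\ \min_{k\in\cN(i)}f(x_k,e_{ik})\Big\}.
\end{equation}

\begin{definition}\label{dpath}
A path is a sequence $i_0,\dots,i_n$, $n\ge0$, in which consecutive nodes
are neighbors. Its cost is $c_n$, where
\[
c_0=s_{i_0},\qquad c_j=f(c_{j-1},e_{i_ji_{j-1}}).
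\]
Given a stationary point $x$, a node $i$ is a source if $x_i=s_i$, and a
path is tight if $x_{i_j}=c_j$ for all $j$.
\end{definition}

\begin{theorem}\label{tstat}
Under Assumption~\ref{amain} there is exactly one stationary point $x$.
Each $x_i$ is finite and is the least cost of a path ending at $i$. Every
node is the end of a tight path.
\end{theorem}

\begin{proof}
The map $\Phi$ is nondecreasing on $[0,\infty]^V$. Let $x$ be the
coordinatewise supremum of all $y$ with $y\le\Phi(y)$; the zero vector is
one of them. Each such $y$ has $y\le\Phi(y)\le\Phi(x)$, so
$x\le\Phi(x)$. Then $\Phi(x)\le\Phi(\Phi(x))$, so $\Phi(x)$ is itself
such a $y$. Hence $x=\Phi(x)$.

Now let $x$ be any solution of $x=\Phi(x)$. Along any path
$x_{i_0}\le c_0$, and by induction
$x_{i_j}\le f(x_{i_{j-1}},e_{i_ji_{j-1}})\le c_j$. Paths from a node with
finite maximum value thus show that $x$ is finite. If $i$ is not a
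source, then $x_i=f(x_k,e_{ik})>x_k$ for some neighbor $k$. Move to $k$
and repeat. No node is visited twice, so we arrive at a source, and the
reversed sequence is a tight path. Thus $x_i$ is the least cost of a path
ending at $i$, which determines $x$ uniquely.
\end{proof}

Values increase strictly along a tight path, so it has at most $|V|$
nodes. The next definition serves only to put the bounds in the form used
in \cite{MDB}.

\begin{definition}\label{dF}
The layer $\cF_j$ consists of the nodes $i$ such that the longest tight
path ending at $i$ has $j+1$ nodes. The effective diameter $\cD(\cG)$ is
the largest number of nodes in a tight path.
\end{definition}

If $i_0,\dots,i_n$ is a longest tight path ending at $i_n$, then
\begin{equation}\label{layers}
i_j\in\cF_j,\qquad 0\le j\le n\le\cD(\cG)-1,
\end{equation}
because a longer tight path to $i_j$ could be continued to $i_n$. In
particular $\cF_0,\dots,\cF_{\cD(\cG)-1}$ are nonempty.\footnote{A tight
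path may pass through further sources, as in \cite[Fig.~4]{MDB}. If one
instead allows only its first node to be a source, as
\cite[Definition~4]{MDB} suggests, all our proofs hold unchanged.}

\section{Global Uniform Convergence}\label{sconv}

The proof has three steps.
\begin{itemize}
\item[(a)] A node whose input stays in an interval of length at most $D$
soon enters that interval and never leaves.
\item[(b)] Underestimates disappear, which bounds every input from below.
\item[(c)] On a tight path, each node that has converged bounds the input
of the next from above, so (a) applies to the nodes in turn.
\end{itemize}
Steps (a) and (b) allow time-varying weights, and are used again in
Section~\ref{srob}.

\subsection{The lemma underlying (a)}

Define the positive, nonincreasing function
\begin{equation}\label{r}
r(\alpha)=1+\max\Big\{0,\Big\lceil\frac{M-\alpha}{\delta}\Big\rceil\Big\}.
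\end{equation}

\begin{lemma}\label{ltrap}
Consider (\ref{update}). Suppose that $\beta-\alpha\le D$, that
$\xh_i(\tau)\ge\alpha$, and that $\xt_i(t+1)\in[\alpha,\beta]$ for all
$t\ge\tau$. Then $\xh_i(t)\in[\alpha,\beta]$ for all
$t\ge\tau+r(\alpha)$.
\end{lemma}

\begin{proof}
After $r(\alpha)-1$ consecutive raises starting at $\tau$, the estimate
would be at least $M$, forcing a copy. So $i$ copies at some time $t$
with $\tau\le t<\tau+r(\alpha)$. Then $\xh_i(t+1)$ and $\xt_i(t+2)$ both
lie in $[\alpha,\beta]$. They differ by at most $D$, so $i$ copies at
$t+1$, and by induction at all later times.
\end{proof}

\subsection{Elimination of underestimates}

\begin{definition}\label{dfloor}
A floor is a vector $z\in[0,\infty)^V$ such that
\begin{equation}\label{floor}
z_i\le s_i\quad\text{and}\quad z_i\le f(z_k,e_{ik}(t))
\end{equation}
for all $i\in V$, $k\in\cN(i)$ and $t\ge t_0$. The smallest underestimate
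of $z$ at time $t$ is
\[
\mu(t)=\min\{\xh_i(t)\mid i\in V,\ \xh_i(t)<z_i\}.
\]
Set $T(z)=0$ if $\mu(t_0)=\infty$, and otherwise
\begin{equation}\label{T}
T(z)=\Big\lceil\frac{\max_i z_i-\mu(t_0)}{\rho}\Big\rceil .
\end{equation}
\end{definition}

\begin{lemma}\label{lrise}
Consider (\ref{input}) and (\ref{update}) under Assumption~\ref{amain},
and let $z$ be a floor. Then $\xh_i(t)\ge z_i$ and $\xt_i(t+1)\ge z_i$
for all $i\in V$ and $t\ge t_0+T(z)$.
\end{lemma}

\begin{proof}
Suppose $\xh_i(t+1)<z_i$. If $i$ raises at $t$, then
$\xh_i(t)\le\xh_i(t+1)-\delta<z_i$, so $\xh_i(t+1)\ge\mu(t)+\delta$. If
$i$ copies, then since $s_i\ge z_i$ there is a neighbor $k$ with
\[
\xh_i(t+1)=f(\xh_k(t),e_{ik}(t))<z_i\le f(z_k,e_{ik}(t)).
\]
Monotonicity forces $\xh_k(t)<z_k$, so $\xh_i(t+1)\ge\mu(t)+\sigma$ by
(\ref{prog}). Therefore
\[
\mu(t+1)\ge\mu(t)+\rho,\qquad t\ge t_0 .
\]
For $t\ge t_0+T(z)$ this gives $\mu(t)\ge\max_i z_i$, so no underestimate
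remains. The bound on $\xt_i(t+1)$ then follows from (\ref{input}),
(\ref{floor}) and monotonicity.
\end{proof}

\subsection{Proof of convergence}

For $z\in[0,\infty)^V$ define
\begin{equation}\label{R}
R(z)=\sum_{j=0}^{\cD(\cG)-1} r\Big(\min_{k\in\cF_j}z_k\Big).
\end{equation}
By (\ref{layers}), a longest tight path $i_0,\dots,i_n$ ending at any
given node satisfies
\begin{equation}\label{pathsum}
r(z_{i_0})+\dots+r(z_{i_n})\le R(z).
\end{equation}
Without perturbations the stationary point $x$ is a floor, by
(\ref{Phi}). We can now prove the main theorem.

\begin{theorem}\label{tmain}
Consider (\ref{input}) and (\ref{update}) under Assumption~\ref{amain},
with $e_{ik}(t)=e_{ik}$. For every nonnegative initial state and all
$i\in V$,
\begin{equation}\label{main}
\xh_i(t)=x_i,\qquad\forall\, t\ge t_0+T(x)+R(x).
\end{equation}
\end{theorem}

\begin{proof}
Let $i_0,\dots,i_n$ be a longest tight path ending at a given node. Put
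$\tau_0=t_0+T(x)$ and $\tau_{j+1}=\tau_j+r(x_{i_j})$. By (\ref{pathsum})
it suffices to show, by induction on $j$, that
$\xh_{i_j}(t)=x_{i_j}$ for all $t\ge\tau_{j+1}$.

Write $i=i_j$ and let $t\ge\tau_j$. If $j=0$, then
$\xt_i(t+1)\le s_i=x_i$. If $j>0$, the induction hypothesis for
$k=i_{j-1}$ gives
\[
\xt_i(t+1)\le f(\xh_k(t),e_{ik})=f(x_k,e_{ik})=x_i .
\]
By Lemma~\ref{lrise}, $\xt_i(t+1)\ge x_i$ and $\xh_i(\tau_j)\ge x_i$.
Lemma~\ref{ltrap}, with $\alpha=\beta=x_i$ and $\tau=\tau_j$, completes
the induction.
\end{proof}

This contains \cite[Theorem~2]{MDB}, which asserts convergence for
$t>t_0+T+\sum_{j=0}^{\cD(\cG)-1}T_j$, where
\begin{equation}\label{old}
T=\Big\lceil\frac{\max_i x_i-m}{\rho}\Big\rceil,\qquad
T_j=1+r\Big(\min_{k\in\cF_j}x_k\Big),
\end{equation}
and $m$ is the least initial estimate among nodes with
$\xh_i(t_0)\ne s_i$.\footnote{A negative or undefined $T$ has to be read
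as zero. Otherwise large initial estimates would place the asserted
convergence time before $t_0$.} Every node with an initial underestimate
is among these. Hence $\mu(t_0)\ge m$ and $T(x)\le T$, while
$R(x)=\sum_jT_j-\cD(\cG)$. Since $\mu(t_0)\ge0$, convergence takes at
most $\lceil\max_i x_i/\rho\rceil+R(x)$ rounds, whatever the initial
time and state.

\section{Robustness Under Perturbations}\label{srob}

Now let the weights vary, not necessarily symmetrically, subject to
\begin{equation}\label{pert}
|e_{ik}(t)-e_{ik}|\le\epsilon<e_{\min},
\end{equation}
where $e_{\min}$ is the least nominal weight. The weights under
consideration are now all those within $\epsilon$ of a nominal one. As in
\cite{MDB}, we require more of $f$.

\begin{assumption}\label{alip}
The function $f(a,b)$ is nondecreasing in $b$. It is Lipschitz in $b$
with constant $L_1$, and in $a$ with constant $L_2$.
\end{assumption}

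\begin{definition}
The shrunken graph $\cG^-$ is $\cG$ with weights $e_{ik}-\epsilon$. Its
stationary point, given by Theorem~\ref{tstat}, is $X$.
\end{definition}

The vector $X$ is a floor for the perturbed algorithm, because
$X_i\le s_i$ and
$X_i\le f(X_k,e_{ik}-\epsilon)\le f(X_k,e_{ik}(t))$. The error that can
accumulate over $j$ edges is measured by
\begin{equation}\label{w}
w_j=\epsilon L_1\sum_{l=0}^{j-1}L_2^{\,l},\qquad w_0=0 .
\end{equation}
Write $w^+=w_{\cD(\cG)-1}$ and $w^-=w_{\cD(\cG^-)-1}$.

\begin{theorem}\label{trob}
Consider (\ref{input}) and (\ref{update}) under Assumptions~\ref{amain}
and~\ref{alip}, with weights obeying (\ref{pert}). If $D\ge w^++w^-$,
then for all $i\in V$ and $t\ge t_0+T(X)+R(X)$,
\begin{equation}\label{ult}
-w^-\le\xh_i(t)-x_i\le w^+ .
\end{equation}
Here $R(X)$ is formed with the layers of $\cG$.
\end{theorem}

The proof, given in the appendix, is that of Theorem~\ref{tmain} with the
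point $x_{i_j}$ widened to the interval $[X_{i_j},x_{i_j}+w_j]$.

The condition on $D$ and the resulting bound $\max\{w^+,w^-\}$ on the
absolute error are those of \cite[Theorem~3]{MDB}. The time bound there
is built from (\ref{old}) with $X$ in place of $x$. By the same
comparison as before, ours is smaller by at least $\cD(\cG)$ rounds.

\section{Design Choices and Discussion}\label{sdesign}

The term $R(x)$ allows every layer its own climb to $M$, and this delay
can occur in full. Take a line of nodes $0,\dots,n$ with unit weights,
$f(a,b)=a+b$, $g(a)=a+1$, $\delta=1$, $D<1/2$ and an integer $M>n$. Let
$s_0=0$ and $s_j=j+1/2$ for $j\ge1$, and start every node $j$ at $j+1/2$.
Then $x_j=j$, $\cF_j=\{j\}$ and $T(x)=0$. Node $j\ge1$ stays at $s_j$
until node $j-1$ converges. From then on its input is $j$, as is true of
node $0$ from the start. It raises $M-j$ times and copies once, which
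takes $r(j)$ rounds. The last node therefore converges exactly at the
time in (\ref{main}).

The dead zone matters even without perturbations. In \cite{MDB} the
conclusion of Theorem~\ref{tmain} is described as global uniform
asymptotic stability, but stability in the sense of Lyapunov needs a
further condition. If $D=0$ and $x_i<M$, then displacing the $i$th
coordinate of $x$ upward by an arbitrarily small amount triggers a raise
of at least $\delta$. If $D>0$ and $f$ is continuous in its first
argument, Lyapunov stability does follow. In that case the update agrees
with $\Phi$ near $x$, so each of its iterates is continuous at $x$, and
by Theorem~\ref{tmain} all trajectories equal $x$ after a fixed number of
rounds.

\section{Conclusion}\label{sconc}

We have reproved the convergence and robustness theorems of \cite{MDB}
under their original assumptions, saving one round per layer. A floor
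bounds the input of each node from below, its predecessor on a tight path
bounds the input from above, and the dead zone holds the estimate between
the two. The origin of an estimate never needs to be traced back more
than one round.

\begin{thebibliography}{11}

\bibitem{BPV}
J.~Beal, D.~Pianini, and M.~Viroli, ``Aggregate programming for the
Internet of Things,'' \emph{Computer}, vol.~48, no.~9, pp.~22--30, 2015.

\bibitem{ABF}
Y.~Mo, S.~Dasgupta, and J.~Beal, ``Robustness of the adaptive
Bellman-Ford algorithm: Global stability and ultimate bounds,''
\emph{IEEE Trans. Autom. Control}, vol.~64, no.~10, pp.~4121--4136, 2019.

\bibitem{Viroli}
M.~Viroli, G.~Audrito, J.~Beal, F.~Damiani, and D.~Pianini, ``Engineering
resilient collective adaptive systems by self-stabilisation,'' \emph{ACM
Trans. Model. Comput. Simul.}, vol.~28, no.~2, 2018. arXiv:1711.08297.

\bibitem{MDB}
Y.~Mo, S.~Dasgupta, and J.~Beal, ``Stability and resilience of
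distributed information spreading in aggregate computing,''
arXiv:2102.10319, 2021. Journal version in \emph{IEEE Trans. Autom.
Control}, vol.~68, pp.~454--461, 2023. All numbering and comparisons
refer to the arXiv version.

\bibitem{CDC18}
Y.~Mo, S.~Dasgupta, and J.~Beal, ``Robust stability of spreading blocks
in aggregate computing,'' in \emph{Proc. IEEE Conf. Decision and
Control}, 2018, pp.~6007--6012.

\bibitem{CDC19}
Y.~Mo, S.~Dasgupta, and J.~Beal, ``Global uniform asymptotic stability of
a generalized adaptive Bellman-Ford algorithm,'' in \emph{Proc. IEEE
Conf. Decision and Control}, 2019, pp.~1868--1873.

\bibitem{MBD}
J.~Miller, M.~Bianchi, and F.~D\"orfler, ``Convergence and robustness
bounds for distributed asynchronous shortest-path,'' arXiv:2507.07263,
2025.

\bibitem{MQD}
Y.~Mo, J.~Qin, and S.~Dasgupta, ``Fully distributed singularity-free
prescribed-time stabilization of the continuous-time generalized adaptive
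Bellman-Ford algorithm,'' arXiv:2607.26424, 2026.

\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed
Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{Dolev}
S.~Dolev, \emph{Self-Stabilization}. MIT Press, 2000.

\bibitem{Tarski}
A.~Tarski, ``A lattice-theoretical fixpoint theorem and its
applications,'' \emph{Pacific J. Math.}, vol.~5, no.~2, pp.~285--309,
1955.

\end{thebibliography}

\appendix

\noindent{\bf Proof of Theorem~\ref{trob}:}
For $j\ge1$ we have $w_j=L_2w_{j-1}+L_1\epsilon$. So whenever
$a'\le a+w_{j-1}$ and $|b'-b|\le\epsilon$, monotonicity and
Assumption~\ref{alip} give
\begin{equation}\label{edge}
f(a',b')\le f(a+w_{j-1},b')\le f(a,b)+w_j .
\end{equation}

We first compare $x$ with $X$. On a tight path $k_0,\dots,k_p$ of
$\cG^-$ we have $x_{k_0}\le s_{k_0}=X_{k_0}$, and by (\ref{edge}) and
induction
\begin{align*}
x_{k_j}&\le f(x_{k_{j-1}},e_{k_jk_{j-1}})\\
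&\le f(X_{k_{j-1}},e_{k_jk_{j-1}}-\epsilon)+w_j=X_{k_j}+w_j .
\end{align*}
Every node ends such a path, and $p\le\cD(\cG^-)-1$. Hence
\begin{equation}\label{gap}
x_i\le X_i+w^-,\qquad\forall\, i\in V.
\end{equation}

Now let $i_0,\dots,i_n$ be a longest tight path of $\cG$ ending at a
given node. By (\ref{gap}), the interval $I_j=[X_{i_j},x_{i_j}+w_j]$ has
length at most $w^-+w^+\le D$. Put $\tau_0=t_0+T(X)$ and
$\tau_{j+1}=\tau_j+r(X_{i_j})$. We show by induction on $j$ that
$\xh_{i_j}(t)\in I_j$ for all $t\ge\tau_{j+1}$.

Write $i=i_j$ and let $t\ge\tau_j$. If $j=0$, then
$\xt_i(t+1)\le s_i=x_i+w_0$. If $j>0$, the induction hypothesis for
$k=i_{j-1}$ and (\ref{edge}) give
\begin{align*}
\xt_i(t+1)&\le f(\xh_k(t),e_{ik}(t))\\
&\le f(x_k,e_{ik})+w_j=x_i+w_j .
\end{align*}
By Lemma~\ref{lrise}, $\xt_i(t+1)\ge X_i$ and $\xh_i(\tau_j)\ge X_i$.
Lemma~\ref{ltrap}, with $[\alpha,\beta]=I_j$ and $\tau=\tau_j$, completes
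the induction.

Finally, $\tau_{n+1}\le t_0+T(X)+R(X)$ by (\ref{pathsum}), and
$I_n\subseteq[x_{i_n}-w^-,\,x_{i_n}+w^+]$ by (\ref{gap}). This proves
(\ref{ult}). \hfill$\square$

\end{document}
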